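# Nonparametric Bayesian inference for the invariant law of an ergodic diffusion

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask whether a Riemann–Liouville prior on the drift of an ergodic diffusion on the line leads to correct inference about the invariant law. It does not: every choice of window that yields the optimal rate for all admissible drifts makes the posterior of the invariant law inconsistent at all of them. We find the distance beyond the data at which the failure sets in, and express its rate through two persistence exponents. Conditioning the prior on a moment bound restores consistency and keeps the optimal rate.

## 1 Introduction

Suppose that a path $X^T=(X_t:0\le t\le T)$ of an ergodic diffusion

$$dX_t=\theta_0(X_t)\,dt+dW_t,\qquad X_0=0, \tag{1.1}$$

is observed. Panzar and Van Zanten (2009) modelled the drift by a Riemann–Liouville process of order $\alpha$ on a window $[-M,M]$, with $M=\log^pT$ and $p>1$. For $\alpha$-smooth $\theta_0$ they obtained posterior contraction at the minimax rate $T^{-\alpha/(1+2\alpha)}$, up to a logarithm. A drift determines an equilibrium distribution, so their posterior also makes a statement about the invariant law. Is that statement correct?

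There are good reasons to expect so. The invariant distribution function can be estimated at rate $T^{-1/2}$, cf. Kutoyants (2004). For periodic drifts, Gaussian priors have been analysed by Pokern et al. (2013), Van Waaij and Van Zanten (2016) and Giordano and Ray (2022), and Nickl and Ray (2020) proved a Bernstein–von Mises theorem for the invariant measure itself. On the line, Van der Meulen and Van Zanten (2013) and Gugushvili and Spreij (2012) proved consistency for the drift under priors on restricted classes of ergodic models. To our knowledge, the invariant law under a Gaussian prior on the line has not been studied.

The answer is negative, for a reason that is absent on a compact state space. By time $T$ the path has explored the potential well up to height about $\log T$. Further out the posterior behaves like the prior, whose potential fluctuates by $r^{1+\alpha}$ over a distance $r$. A posterior draw therefore develops a deeper well at distance about $(\log T)^{1/(1+\alpha)}$ from the data, and its invariant law moves there. The window has to be much longer than this if the drift is to be estimated well. So the posterior regards the observed equilibrium as metastable, even when the true potential has a single well. This differs from the setting of Adams and Mukherjee (2024), where the true system is metastable.

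We prove that this distance is the sharp threshold, and we determine the logarithmic asymptotics of the posterior probability that the invariant law is nearly right. For the Brownian prior this probability is $(\log T)^{1/3-p/2+o_P(1)}$, whatever the true drift. The lower bound leads to a modified prior that is right about both the drift and the invariant law. Along the way we remove the logarithm from the rate of Panzar and Van Zanten. We treat unit diffusion coefficient and non-integer $\alpha$, which includes all repeatedly integrated Brownian priors. We make no claim for integer $\alpha$.

General contraction theorems say nothing about the edge of the observed range, where the question is decided. Like Pokern et al. (2013), we work with the posterior precision instead. We combine it with two devices from Schrödinger operator theory: the weights of Combes and Thomas (1973) and the IMS localization formula, cf. Cycon et al. (1987). The use of Cameron–Martin shifts in persistence problems is taken from Aurzada and Dereich (2013). Related comparison arguments for stationary processes with correlations of either sign appear in Feldheim et al. (2021).

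Section 2 states the results. Section 3 develops general estimates for the posterior, and Section 4 contains the persistence calculation and the proofs of the theorems.

## 2 Main results

### 2.1 Model assumptions

Fix a non-integer $\alpha>0$ and put $n=\lfloor\alpha\rfloor$. The assumptions on the drift are those of Panzar and Van Zanten (2009). The function $\theta_0$ is Lipschitz, its derivatives of orders $1,\dots,n$ are bounded, $\theta_0^{(n)}$ is uniformly Hölder of order $\alpha-n$, and

$$\limsup_{|x|\to\infty}\theta_0(x)\,\mathrm{sign}(x)<0 .$$

For $\alpha>1$ this includes the Ornstein–Uhlenbeck process. The invariant law is $\mu_0(dx)\propto e^{-V(x)}dx$, where $V(x)=-2\int_0^x\theta_0$. Two lengths govern the results:

$$\lambda=(\log T)^{1/(1+\alpha)},\qquad \ell=\text{length of }\{x:V(x)\le\log T\}.$$

We will see that $\lambda\lesssim\ell\lesssim\log T$. Drifts are compared in the random Hellinger distance, given by $h_T^2(\theta,\theta_0)=T^{-1}\int_0^T(\theta-\theta_0)^2(X_t)\,dt$.

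### 2.2 The prior and its persistence exponents

Let $R_x=\int_0^x(x-y)^{\alpha-1/2}dB_y$ be the Riemann–Liouville process. The prior $\Pi$ is the law of the function that equals

$$(2M)^\alpha\sum_{k=0}^{n+1}\xi_k\Big(\frac{x+M}{2M}\Big)^k+R_{x+M} \tag{2.1}$$

on $\mathcal W=[-M,M]$ and zero elsewhere. The $\xi_k$ are independent standard normal variables, independent of the Brownian motion $B$. Unless stated otherwise, $M=M_T$ is deterministic and $M/\log T\to\infty$.

For a bounded interval $J$ define the probability measure

$$\mu_\theta^J(dx)\propto \exp\Big(2\int_0^x\theta\Big)1_J(x)\,dx,\qquad \mu_\theta=\mu_\theta^{\mathcal W}.$$

This is the invariant law of the diffusion with drift $\theta$ reflected at the ends of $J$. Some such convention is needed, since a drift that vanishes outside $\mathcal W$ gives a null recurrent process. The convention is not the cause of the inconsistency. We show that $\mu_\theta$ puts almost no mass where $\mu_0$ lives, and the invariant law of any ergodic continuation of $\theta$ beyond $\mathcal W$ puts less.

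We also need the two-sided fractional Brownian motion $Z$ of order $\alpha$, cf. Perrin et al. (2001). It is the centered Gaussian process with

$$\mathbb EZ_xZ_y=\frac{\Gamma(\alpha+\frac12)^2}{2\pi}\int \frac{e_x(\xi)\overline{e_y(\xi)}}{|\xi|^{2\alpha+1}}\,d\xi,\qquad e_x(\xi)=e^{i\xi x}-\sum_{k=0}^n\frac{(i\xi x)^k}{k!}.$$

**Proposition 2.1.** *There are $\kappa,\tilde\kappa\in(0,\infty)$, depending only on $\alpha$, such that as $t\to\infty$,*

$$\mathbb P\Big(\sup_{0\le x\le t}\int_0^xR\le1\Big)=t^{-\kappa+o(1)},\qquad \mathbb P\Big(\sup_{|x|\le t}\int_0^xZ\le1\Big)=t^{-\tilde\kappa+o(1)}.$$

The first statement is due to Aurzada and Dereich (2013). For $\alpha=1/2$ one has $\kappa=1/4$, see Goldman (1971) and Sinai (1992). For $\alpha<1$, Molchan (2017) showed that $\tilde\kappa=1-\alpha$. If $\alpha-1/2$ is an integer, the two halves of $Z$ are independent copies of $R$, and so $\tilde\kappa=2\kappa$.

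### 2.3 Posterior asymptotics

For the drift, a large window costs nothing.

**Theorem 2.2.** *We have $\int h_T^2(\theta,\theta_0)\,\Pi(d\theta\mid X^T)=O_P(T^{-2\alpha/(1+2\alpha)})$.*

For deterministic $D=D_T\in[0,M]$, let $J_D$ be the set of points of $\mathcal W$ within distance $D$ of the range of $X^T$. Note that $J_M=\mathcal W$. Normalize the total variation distance to have values in $[0,1]$, fix any $\varepsilon\in(0,1)$, and put

$$\pi_T(D)=\Pi\big(\theta:\|\mu_\theta^{J_D}-\mu_0\|_{TV}\le\varepsilon\mid X^T\big).$$

The following is the main result.

**Theorem 2.3.** *Let $\theta_0$ satisfy the assumptions of Section 2.1.*

*(i) If $D/\lambda\to0$, then $\pi_T(D)\to1$ in probability.*

*(ii) If $D/\lambda\to\infty$, then $\pi_T(D)\to0$ in probability. If moreover $D$ is bounded by a power of $\log T$, then*

$$-\log\pi_T(D)=2\kappa\log\frac{\ell\wedge D}{\lambda}+\tilde\kappa\log\frac{D}{\ell\wedge D}+o_P\Big(\log\frac D\lambda\Big). \tag{2.2}$$

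The two terms correspond to two ranges of distances. Below $\ell$, the two ends of the observed range act as starting points of independent Riemann–Liouville processes. Above $\ell$, the range looks like a single point, and the two sides are coupled as in $Z$.

For $M=\log^pT$ and bounded $\theta_0$ we have $\ell\asymp\log T$, and therefore

$$\Pi\big(\|\mu_\theta-\mu_0\|_{TV}\le\varepsilon\mid X^T\big)=(\log T)^{-\frac{2\alpha\kappa}{1+\alpha}-(p-1)\tilde\kappa+o_P(1)} .$$

No other deterministic window solves the problem.

**Corollary 2.4.** *Let $M_T>0$ be arbitrary. Suppose that for some $\gamma>0$ the posterior contracts in $h_T$ at the rate $T^{-\gamma}$ for every $\theta_0$ as in Section 2.1. Then for every such $\theta_0$ and every $\varepsilon<1$,*

$$\Pi(\|\mu_\theta-\mu_0\|_{TV}\le\varepsilon\mid X^T)\to0\quad\text{in probability}.$$

However, the probability in (2.2) decays slowly, and this allows a repair that uses neither the data nor knowledge of $\theta_0$.

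**Theorem 2.5.** *Let $M=\log^pT$ with $p>1$, and let $\mathcal B=\{\theta:\int|x|\,d\mu_\theta\le\log\log T\}$. Under the prior $\Pi(\cdot\mid\mathcal B)$, for every $\varepsilon>0$ and $Q_T\to\infty$, the posterior probability of*

$$\big\{\theta:\ h_T(\theta,\theta_0)\le Q_TT^{-\alpha/(1+2\alpha)},\ \ \|\mu_\theta-\mu_0\|_{TV}\le\varepsilon\big\}$$

*tends to one in probability. Moreover, $-\log\Pi(\mathcal B\mid X^T)$ is given by the right side of (2.2) with $D=M$.*

The new posterior can be sampled by rejecting draws from the Gaussian one. The last assertion gives the acceptance rate.

## 3 Some general results on the posterior distribution

Put $s=\alpha+1/2$ and $H=\alpha+1$, so that $\lambda^H=\log T$. Throughout, $T$ is large. Constants in $\lesssim$ and $\asymp$ do not depend on $T$, $M$ or the path.

### 3.1 Local time

Outside a compact set, $V$ increases in $|x|$ with slope bounded away from zero. Hence $\ell\lesssim\log T$. The drift is uniformly Hölder of order $\alpha\wedge1$. So if $|\theta_0(x)|=y$ is large, then $|\theta_0|\ge y/2$ on an interval of length $cy^{1/(\alpha\wedge1)}$ between $0$ and $x$, and $V(x)\gtrsim y^{1+1/\alpha}$. It follows that

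$$|\theta_0|\lesssim\lambda^\alpha\quad\text{within distance }O(\lambda)\text{ of }\{V\le\log T\}. \tag{3.1}$$

In particular $\ell\gtrsim\lambda$.

Let $L$ be the occupation density of $X^T$ with respect to Lebesgue measure. Define

$$\bar L=Te^{-V},\qquad \tau=\frac1{\log\lambda},\qquad \delta=\frac{\tau}{1+|\theta_0|},\qquad \Lambda=\bar L\,\delta^{2s}.$$

Let $a<0<b$ be the solutions of $\Lambda=1$ nearest to the origin, and put $d(x)=\mathrm{dist}(x,[a,b])$. On $[a,b]$ we have $\Lambda\ge1$ and $V\le\log T$. By (3.1), both $V(a)$ and $V(b)$ equal $\log T-O(\log\lambda)$. Thus $b-a\sim\ell$.

**Lemma 3.1.** *For $g\ge0$ we have $\mathbb E\int gL\lesssim\int g\bar L$. There are events $\Omega_T$, of probability tending to one, on which $L\gtrsim\bar L$ on $[a,b]$ and the path stays in $\{d\le\log^2\lambda\}$.*

*Proof.* The stationary diffusion hits $0$ before time $1$ with some probability $c>0$. The strong Markov property gives $c\,\mathbb E\int gL\le(T+1)\int g\,d\mu_0$.

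For the second claim we pass to natural scale, as in Van Zanten (2003). Let $\Phi(x)=\int_0^xe^V$. Stop the diffusion when its local time at $0$ reaches $u$. By the Ray–Knight theorem (Revuz and Yor (1999), Chapter XI), its occupation density is then $e^{-V(x)}\mathcal L_u(\Phi(x))$, where on each half-line $\mathcal L_u$ is a squared Bessel process of dimension $0$ started at $u$. This is a martingale with variance $4u|z|$ at $z$, and it survives until $z$ with probability at most $u/(2|z|)$.

By ergodicity, $cT\le L(0)\le CT$ with probability tending to one. We have $\Phi(b)\lesssim e^{V(b)}=T\delta(b)^{2s}=o(T)$ and $\Phi(b+\log^2\lambda)/T\to\infty$, and likewise on the left. Apply Doob's inequality with $u=cT$ and the survival bound with $u=CT$. □

From now on we work on $\Omega_T$.

### 3.2 Localization in the reproducing kernel Hilbert space

The reproducing kernel Hilbert space (RKHS) $\mathbb H_Z$ of $Z$ consists of the real functions $f(x)=(2\pi)^{-1}\int e_x\hat f$ with

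$$\|f\|^2=\frac1{2\pi\Gamma(s)^2}\int|\xi|^{2s}|\hat f(\xi)|^2d\xi<\infty .$$

Set $R=0$ on the negative axis. Its RKHS $\mathbb H_R$ consists of the fractional integrals of order $s$ of functions in $L^2(0,\infty)$, cf. Van der Vaart and Van Zanten (2008), Lemma 10.2. It is isometrically contained in $\mathbb H_Z$.

Since the path stays in $\mathcal W$, we may use (2.1) on the whole line without changing the posterior on $\mathcal W$. The RKHS $\mathbb H$ of (2.1) is then the orthogonal sum of a translate of $\mathbb H_R$ and a space of polynomials of degree at most $n+1$. We write $\|\cdot\|$ for all three norms, and use the following facts.

**(A)** Let $g$ be in the Sobolev space of order $s$, with support in an interval of length $r$. If the support lies in $\mathbb R\setminus\{0\}$, $(0,\infty)$ or $(-M,\infty)$, then $g$ belongs to $\mathbb H_Z$, $\mathbb H_R$ or $\mathbb H$ respectively, with the norm displayed above. Sobolev's inequality and scaling give

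$$\|g\|_\infty\lesssim r^\alpha\|g\|,\qquad \|g\|_\infty^2\lesssim\beta^{2\alpha}\Big(\|g\|^2+\beta^{-2s}\int g^2\Big)\quad(\beta>0).$$

**(B)** If such a $g$ is smooth, then $\langle f,g\rangle=\int fAg$ for all $f$ in the space, where $A$ is the Fourier multiplier $\Gamma(s)^{-2}|\xi|^{2s}$. Off the support of $g$ we have $Ag=c_s\,g*|\cdot|^{-2H}$. Also $\int PAg=0$ for polynomials $P$ of degree at most $n+1$, because $n+1<2s$.

**(C)** Let $[f]_I$ be the Sobolev–Slobodeckij seminorm of order $s$ on an interval $I$, and let $\mathrm{osc}(f,I)=|I|^{-\alpha}\inf_{\deg P\le n}\sup_I|f-P|$. For a family of intervals $I$ with bounded overlap, and for concentric intervals $B_j$ whose lengths double,

$$\sum_I[f]_I^2\lesssim\|f\|^2,\qquad\sum_j\mathrm{osc}(f,B_j)^2\lesssim\|f\|^2.$$

For $\mathbb H$ we require the intervals to lie in $[-2M,2M]$.

The first bound in (C) is superadditivity of the squared seminorm. For the second, let $\nu_k$ be the norm of the part of $f$ with frequencies $|\xi|\asymp2^{-k}$. Up to a polynomial of degree $n$ this part is $O(2^{k\alpha}\nu_k)$, and its derivative of order $n+1$ is $O(2^{k(\alpha-n-1)}\nu_k)$. So the oscillation on an interval of length $2^j$ is $O(\sum_k2^{-c|j-k|}\nu_k)$, and Young's inequality applies. The polynomial part $P$ of an element of $\mathbb H$ satisfies $[P]_{[-2M,2M]}\lesssim\|P\|$ and $\mathrm{osc}(P,I)\lesssim(|I|/M)^{n+1-\alpha}\|P\|$, by scaling.

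Expanding the prior in an orthonormal basis of $\mathbb H$ and completing the square in Girsanov's formula shows that the posterior is Gaussian. Its RKHS is $\mathbb H$ with the inner product $\langle f,g\rangle_*=\langle f,g\rangle+\int fgL$. Its mean $\hat\theta\in\mathbb H$ satisfies

$$\langle\hat\theta,g\rangle_*=\int g\theta_0L+\int_0^Tg(X_t)\,dW_t,\qquad g\in\mathbb H. \tag{3.2}$$

The last term, defined through the basis expansion, is almost surely a continuous functional on $\mathbb H$.

**Cells.** Choose increasing knots $t_i$ as follows. They include $a$ and $b$, and between these their spacing is comparable to $\delta$. The other knots are those of the points $b+2^j\delta(b)$ and $a-2^j\delta(a)$, $j\ge0$, that lie in $[-M/2,M/2]$.

Each knot except the two extreme ones has a *cell* $I_i=[t_{i-1},t_{i+1}]$, of length $r_i$. The extreme knots share a cell $I_\infty$, which consists of the two half-lines starting at their neighbours. We put $r_\infty=M$. Let $(\psi_i)$ be a smooth partition of unity such that $\psi_i$ is supported in $I_i$, equals $1$ within distance $cr_i$ of its knot, and satisfies $|\psi_i^{(k)}|\lesssim r_i^{-k}$.

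Call a cell *inner* if $a<t_i<b$, and *outer* otherwise. Put $\Lambda_i=\Lambda(t_i)$ for inner cells and $\Lambda_i=1$ for outer cells, and let $\beta_i=r_i\Lambda_i^{-1/(2s)}$. Across an inner cell, $V$ and $\log\delta$ vary by $O(\tau)$, so $\beta_i^{-2s}\asymp\bar L$ there. Neighbouring cells have comparable $r_i$, $\Lambda_i$ and $\beta_i$. By Lemma 3.1 and (A), if $g$ is supported in a bounded cell $I_i$, then

$$\|g\|^2+\beta_i^{-2s}\!\int g^2\lesssim\|g\|_*^2,\qquad \|g\|_\infty\lesssim\beta_i^\alpha\|g\|_*,\qquad\int|g|\lesssim r_i^H\Lambda_i^{-1/2}\|g\|_*. \tag{3.3}$$

For $I_\infty$ we use instead the bound given by the prior variance,

$$|g(x)|\lesssim M^\alpha(1+|x|/M)^{n+1}\|g\|. \tag{3.4}$$

We use the same notation for $\mathbb H_R$ and $\mathbb H_Z$. There the knots are $2^j$, respectively $\pm2^j$, for $j\in\mathbb Z$. All cells are outer, $L=0$ and $\mathcal W=\mathbb R$. In each of the three settings put

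$$q_{ij}=\frac{r_ir_j}{(r_i+r_j+\mathrm{dist}(I_i,I_j))^2}\le\min\Big(\frac14,\frac{r_i}{r_j},\frac{r_j}{r_i}\Big).$$

Comparison with $\int r_i(r_i+|y|)^{-2}dy$ shows that $\sum_jq_{ij}\lesssim1$. Hence

$$\sum_{i,j}q_{ij}y_iy_j\lesssim\sum_iy_i^2. \tag{3.5}$$

**Lemma 3.2.** *The following hold in each of the three spaces.*

*(i) If $f$ and $g$ are supported in $I_i$ and $I_j$, then $|\langle f,g\rangle_*|\lesssim q_{ij}^H\|f\|_*\|g\|_*$. For disjoint cells the right side may be multiplied by $(\Lambda_i\Lambda_j)^{-1/2}$.*

*(ii) For every $f$, $\sum_i\|\psi_if\|_*^2\lesssim\|f\|_*^2$.*

*Proof.* (i) For intersecting cells $q_{ij}\asymp1$, and Cauchy–Schwarz applies. Disjoint cells are at distance $\gtrsim r_i+r_j$, and the claim follows from the kernel in (B) together with (3.3) and (3.4).

(ii) The terms involving $L$ sum to at most $\int f^2L$. For a bounded cell, scaling gives

$$\|\psi_if\|^2\lesssim[f]_{I_i}^2+r_i^{-2s}\int_{I_i}f^2 .$$

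The seminorms are summed by (C), and on inner cells $r_i^{-2s}\lesssim L$. For the outer cells on the right, let $B_j$ have centre $b$ and radius $2^j\delta(b)$, and put $A_j=|B_j|^{-\alpha}\sup_{B_j}|f|$. It suffices to show that $\sum A_j^2\lesssim\|f\|_*^2$.

Let $j_0$ be the last index for which the left half of $B_j$ lies in $[a,b]$. For $j\le j_0$, equivalence of norms on polynomials gives

$$A_j^2\lesssim\mathrm{osc}(f,B_j)^2+|B_j|^{-2s}\int_{B_j\cap[a,b]}f^2 .$$

The last terms sum to $O\big(\int_a^bf^2(y)(\delta(b)+b-y)^{-2s}dy\big)$. This is $O(\int f^2L)$, since $\delta(y)\lesssim\delta(b)+b-y$ and $\delta^{-2s}\lesssim L$.

For $j>j_0$, telescope the best polynomial approximations on $B_{j_0},\dots,B_j$. A polynomial of degree $n$ grows by at most a factor $C2^{(j-k)n}$ from $B_k$ to $B_j$, so

$$A_j\lesssim2^{-(j-j_0)(\alpha-n)}A_{j_0}+\sum_{k=j_0}^j2^{-(j-k)(\alpha-n)}\mathrm{osc}(f,B_k). \tag{3.6}$$

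Since $\alpha>n$, Young's inequality and (C) give the required bound. The left side is identical. The remaining term $\psi_\infty f=f-\sum_{i\ne\infty}\psi_if$ is bounded by (i) and (3.5).

For $\mathbb H_R$ and $\mathbb H_Z$ take $B_j=[-2^j,2^j]$. Self-similarity gives $A_j\lesssim\|f\|$, so we may let $j_0\to-\infty$ in (3.6). □

Let $Y=\theta-\hat\theta$ be the centered posterior process, and put $\Theta(x)=\int_0^xY$. The standard deviation of $Y(x)$ is the supremum of $f(x)$ over $\|f\|_*\le1$. By the lemma, (3.3) and (3.4),

$$\mathrm{sd}\,Y(x)\lesssim\beta_i^\alpha,\qquad x\in I_i\cap\mathcal W. \tag{3.7}$$

On $[a,b]$ this bound is of order $\bar L^{-\alpha/(2s)}$, which has bounded integral there. Consequently, with expectation under the posterior,

$$\mathbb E\sup_{\{d\le u\}\cap\mathcal W}|\Theta|\lesssim u^H,\qquad u\ge1. \tag{3.8}$$

### 3.3 The posterior mean

The global error bound in part (a) below is a power of $T$. Parts (c) and (d) show that this error does not spread beyond the data.

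**Proposition 3.3.** *Let $\hat\Theta(x)=\int_0^x\hat\theta$. Then*

*(a) $\int\big((\hat\theta-\theta_0)^2+\mathrm{Var}\,Y\big)L=O_P(T^{1/(2s)})$;*

*(b) $\sup_{[a,b]}|\hat\Theta+V/2|=o_P(\log T)$;*

*(c) $\sup_{0<d\le\lambda}|\hat\theta|=O_P(\lambda^\alpha)$;*

*(d) $\sum_{r_i\ge\lambda}r_i^{-2\alpha}\sup_{I_i\cap\mathcal W}\hat\theta^2=O_P(1)$.*

*Proof. Step 1: approximation of the drift.* Let $\bar\theta$ be $\theta_0$ times a cutoff that equals $1$ on $\{d\le\lambda\}$, vanishes on $\{d\ge2\lambda\}$, and has $k$th derivative $O(\lambda^{-k})$. By (3.1) and Leibniz' rule, $\bar\theta$ has bounded Hölder seminorm of order $\alpha$, and $\int|\bar\theta|\lesssim\lambda^H$.

Let $\varphi$ be a smooth kernel supported in $[-1/10,1/10]$ that reproduces polynomials of degree $n$. With $\varphi_\beta=\beta^{-1}\varphi(\cdot/\beta)$, put

$$\tilde\theta=\sum_{i\ne\infty}\psi_i\cdot(\bar\theta*\varphi_{\beta_i}).$$

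This function is smooth and supported in $\{d\le C\lambda\}$. It satisfies $|\tilde\theta-\bar\theta|\lesssim\beta_i^\alpha$ on $I_i$, and $\int|\tilde\theta|\lesssim\lambda^H$. We claim that for $g$ supported in $I_i$,

$$|\langle\tilde\theta,g\rangle|\lesssim(r_i/\beta_i)^{1/2}\,(1\wedge\lambda/r_i)^H\,\|g\|. \tag{3.9}$$

If $r_i/\lambda$ exceeds a large constant, the two supports are at distance $\gtrsim r_i$. Then (3.9) follows from (B), (3.3) and (3.4).

Otherwise let $P$ be the Taylor polynomial of $\bar\theta$ at $t_i$ of degree $n$, and put $f=\tilde\theta-P$ and $\psi=\sum_{|j-i|\le2}\psi_j$. By (B),

$$\langle\tilde\theta,g\rangle=\langle\psi f,g\rangle+\int(1-\psi)fAg .$$

Since $|f(y)|\lesssim(r_i+|y-t_i|)^\alpha$, the integral is $O(r_i^{-H}\int|g|)=O(\|g\|)$. Next, $\psi f=\psi\sum_j\psi_j\cdot((\bar\theta-P)*\varphi_{\beta_j})$. Hence the rescaled function $r_i^{-\alpha}(\psi f)(t_i+r_i\,\cdot)$ has bounded support, $C^\alpha$-norm $O(1)$, and $C^k$-norm $O((r_i/\beta_i)^{k-\alpha})$ for a fixed integer $k>s$. The rescaling preserves $\|\cdot\|$, so interpolation gives $\|\psi f\|\lesssim(r_i/\beta_i)^{s-\alpha}$. This proves (3.9).

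*Step 2: local errors.* Let $v=\hat\theta-\tilde\theta$. By (3.2),

$$\langle v,g\rangle_*=\int_0^Tg(X_t)\,dW_t+\int g(\bar\theta-\tilde\theta)L-\langle\tilde\theta,g\rangle .$$

Let $S_i$ be the supremum of this functional over $g$ supported in $I_i$ with $\|g\|_*\le1$. Put $m_i=\beta_i^{2\alpha}\int_{I_i}\bar L$ for bounded cells, and $m_\infty=0$. Then

$$\mathbb E\,S_i^21_{\Omega_T}\lesssim m_i+(r_i/\beta_i)(1\wedge\lambda/r_i)^{2H}. \tag{3.10}$$

To see this for a bounded cell, let $(g_k)$ be an orthonormal basis of the functions supported in $I_i$, for the deterministic norm on the left of (3.3). By (A), $\sum g_k^2\lesssim\beta_i^{2\alpha}$. Itô's isometry and Lemma 3.1 then give $\mathbb E\sum_k(\int g_k(X)\,dW)^2\lesssim m_i$, which handles the first term. The squared norm of the second term is at most $\int_{I_i}(\bar\theta-\tilde\theta)^2L$, which has mean $O(m_i)$. The third term is covered by (3.9). For $i=\infty$ the first two terms vanish on $\Omega_T$.

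For inner cells $m_i\asymp r_i/\beta_i=\Lambda_i^{1/(2s)}$, so

$$\sum_{\rm inner}m_i\lesssim\int\bar L^{1/(2s)}\lesssim T^{1/(2s)},\qquad 
\sum_{\rm inner}\frac{m_i}{\Lambda_i}\lesssim\frac1\tau\int_a^b\Lambda^{-\alpha/s}(1+|\theta_0|)\lesssim\frac{\log\lambda}\tau . \tag{3.11}$$

In the last step we used $\Lambda\ge\max(1,Te^{-V}\lambda^{-C})$, and took $V$ as the variable of integration outside a compact set.

For outer cells put $\vartheta=1+|\theta_0(b)|$. The Lipschitz and sign conditions give $V(b+x)-V(b)\gtrsim\vartheta(x\wedge1)+x$ for $x>0$. So the sum of $(1+r_i)m_i$ over the outer cells on the right is at most a constant times

$$1+\delta(b)^{-2s}\int_0^\infty(1+x)(\delta(b)+x)^{2\alpha}e^{-c\vartheta(x\wedge1)-cx}dx\lesssim(\delta(b)\vartheta)^{-2s}=\tau^{-2s}. \tag{3.12}$$

The same holds on the left. There are $O(\log\lambda)$ outer cells with $r_i\le\lambda$. Hence $\sum S_i^2=O_P(T^{1/(2s)})$.

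Put $v_i=\psi_iv$. Since $\|v\|_*^2\le\sum S_i\|v_i\|_*$, Lemma 3.2 gives $\|v\|_*^2\lesssim\sum S_i^2$. By (3.7), both $\int(\tilde\theta-\bar\theta)^2L$ and $\int L\,\mathrm{Var}\,Y$ are $O_P(\sum m_i)$. This proves (a).

*Step 3: weights.* For a small fixed $\eta<(\alpha\wedge1)/2$, put

$$w_i=\Lambda_i^{-1/2}\big((r_i\vee1)\wedge\lambda\big)^\eta,\qquad w=\sum w_i\psi_i,\qquad y_i=w_i\|v_i\|_* .$$

On a bounded cell, the function $w_i/w$ and its rescaled derivatives are bounded. On $I_\infty$ it equals $1$. So Lemma 3.2(ii), applied to $wv$, gives

$$\sum y_i^2\lesssim\|wv\|_*^2=\sum_iw_i^2\langle v,v_i\rangle_*-\frac12\sum_{i,j}(w_i-w_j)^2\langle v_i,v_j\rangle_*. \tag{3.13}$$

The first sum on the right is at most $\sum w_iS_iy_i$. To bound the second, fix a small $q_0>0$.

If $q_{ij}\le q_0$, the cells are disjoint. Moreover $(w_i/w_j)(\Lambda_i\Lambda_j)^{-1/2}\le q_{ij}^{-\eta}$, because $\Lambda_i\ge1$. By Lemma 3.2(i), the $(i,j)$ term is $O(q_0^{\alpha/2}q_{ij}y_iy_j)$.

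If $q_{ij}>q_0$ and $I_i$ is inner, then $|t_j-t_i|\lesssim\delta(t_i)/q_0$. Over this distance $\log\Lambda$ varies by $O(\tau/q_0)$. If $I_j$ is outer, this stretch contains $a$ or $b$, where $\Lambda=1$. So for all pairs with $q_{ij}>q_0$,

$$|\log(w_i/w_j)|\le\eta\log(1/q_0)+O(\tau/q_0).$$

Choose first $q_0$ small, then $\eta$ small, and then $T$ large. Every term of the second sum in (3.13) is then at most an arbitrarily small multiple of $q_{ij}y_iy_j$. By (3.5) this sum can be absorbed on the left. With (3.10)–(3.12) we obtain

$$\sum y_i^2\lesssim\sum w_i^2S_i^2=O_P(\lambda^{2\eta}).$$

On outer cells $\sup_{\mathcal W}|v_i|\lesssim r_i^\alpha y_i/w_i$. Outside $[a,b]$ we have $|\tilde\theta|\lesssim\lambda^\alpha1_{\{d\le C\lambda\}}$. Together these give (c) and (d). Finally, by (3.3),

$$\int_a^b|v|\lesssim\sum_{a\le t_i\le b}r_i^Hy_i=O_P(\ell^{1/2}\lambda^\eta)=o_P(\log T).$$

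Since $\int_a^b|\tilde\theta-\theta_0|\lesssim\tau^\alpha\ell=o(\log T)$, part (b) follows. □

## 4 Proofs of the main results

### 4.1 Auxiliary results on persistence

In this subsection $\Theta(x)=\int_0^xY$, where $Y$ is $R$, or $Z$, or the centered posterior process for a fixed path in $\Omega_T$. The RKHS of $\Theta$ consists of the functions $F=\int_0^\cdot f$, with norm $\|f\|_*$.

In the posterior case call a cell *remote* if $r_i\ge\sqrt\lambda$. The local time vanishes on such cells. For $R$ and $Z$ all cells are remote. By (3.8) or self-similarity, $\mathbb E\sup_{I_i\cap\mathcal W}|\Theta|\lesssim r_i^H$ on remote cells.

For a set $U\subset\mathcal W$ that meets only remote cells, define

$$\mathcal C(\Theta,U)=-\log\mathbb P(\Theta\le0\text{ on }U),\qquad |g|_U^2=\sum_ir_i^{-2H}\sup_{I_i\cap U}g^2 .$$

**Lemma 4.1.** *If $U$ meets at most $N$ cells, then $\mathcal C(\Theta,U)\lesssim N$, and*

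$$-\log\mathbb P(\Theta\le g\text{ on }U)=\mathcal C(\Theta,U)+O\big(|g|_U\sqrt N+|g|_U^2\big).$$

*Proof.* Translating an event by an element $F$ of the RKHS changes $\sqrt{-2\log\mathbb P}$ by at most the norm of $F$, see Aurzada and Dereich (2013), Proposition 3.1. The function $F=\sum_i\psi_i\sup_{I_i\cap U}|g|$ dominates $|g|$ on $U$. Since $\|\psi_i'\|\lesssim r_i^{-H}$, its norm is $O(|g|_U)$ by Lemma 3.2(i) and (3.5). So the square roots of $-\log\mathbb P(\Theta\le g\text{ on }U)$ and $\mathcal C(\Theta,U)$ differ by $O(|g|_U)$.

It remains to bound $\mathcal C$. Symmetric convex sets are positively correlated under a centered Gaussian law (Royen (2014)). Suppose $\Psi$ is a continuous centered Gaussian process with $\mathbb E\sup_{I_i\cap U}|\Psi|\le\sigma_ir_i^H$. For $Q\ge2$, Markov's inequality on each cell then gives

$$\mathbb P(|\Psi|\le g\text{ on }U)\ge(1-1/Q)^N,\qquad g=Q\sum_i\sigma_ir_i^H1_{I_i}. \tag{4.1}$$

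Here $|g|_U^2\lesssim Q^2\sum\sigma_i^2$. Take $\Psi=\Theta$ and $Q=2$, and use the first paragraph. □

We now compare $\Theta$ with self-similar processes on *zones*, each specified by radii $u<u'$.

- For $R$, a zone is a set $\{u\le x<u'\}$.
- For $Z$, a zone is a set $\{u\le|x|<u'\}$.
- For the posterior, a zone is $\{u\le x-b<u'\}$ or $\{u\le a-x<u'\}$ with $u'\le\ell$, or $\{u\le|x|<u'\}$ with $u\ge3\ell$.

The *model* on a one-sided zone is the integral of $R$ in the coordinate $x$, $x-b$ or $a-x$. On a two-sided zone it is the integral of $Z$. By self-similarity, the value of $\mathcal C$ for the model on its zone depends only on $t=\log(u'/u)$. We call it the *cost* of the zone and denote it by $c_R(t)$ or $c_Z(t)$.

**Lemma 4.2.** *Let $N\to\infty$. Suppose that $U$ meets $O(N)$ cells and contains $m=o(N)$ disjoint zones $U_1,\dots,U_m$. Suppose that all but $o(N)$ of these cells are contained in a zone. Then $\mathcal C(\Theta,U)$ equals the sum of the costs of the zones, up to $o(N)$.*

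*Proof. Step 1: decomposition.* Let $F=\int_0^\cdot f$ be in the RKHS of $\Theta$, and let $\mathcal R$ be the union of the remote cells. In the posterior case, (3.8) gives $|F(a)|+|F(b)|\lesssim\|f\|_*$. Integrating outwards with (3.3), (3.4), Lemma 3.2(ii) and Young's inequality, we get in all three cases

$$|F|_{\mathcal R\cap\mathcal W}\lesssim\|f\|_*. \tag{4.2}$$

Put $f_i=\psi_if+1_{\mathcal R}\psi_i'F$. The factor $1_{\mathcal R}\psi_i'$ is smooth, since $\psi_i'$ vanishes near the knots. The function $f_i$ is supported in $I_i$, we have $\sum f_i=f$, and $f_i=(\psi_iF)'$ for remote cells. By scaling,

$$\|1_{\mathcal R}\psi_i'F\|\lesssim r_i^{-H}\sup|F|+r_i^{-\alpha}\sup|f|+[f],$$

with the suprema and the seminorm taken on the components of $I_i\cap\mathcal R\cap\mathcal W$. Hence $\sum\|f_i\|_*^2\lesssim\|f\|_*^2$.

*Step 2: slowly varying cutoffs.* If $I_i$ is contained in a zone with radii $u,u'$, define its depth by

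$$\Delta_i=\big(\log(r_i/u)\wedge\log(u'/r_i)\big)_+ .$$

Otherwise put $\Delta_i=0$. If $I_i$ is contained in a zone and $I_j$ is not contained in that zone, then

$$q_{ij}\lesssim e^{-\Delta_i}. \tag{4.3}$$

Indeed, either $r_j\lesssim u$, or $r_j\gtrsim u'$, or the zone is one-sided and the cells are separated by $[a,b]$. In the last case their distance is $\gtrsim\ell\ge u'$. It follows that $|\Delta_i-\Delta_j|\lesssim\log(1/q_{ij})$ for all pairs of cells.

Choose $k\to\infty$ with $mk=o(N)$. Put $\omega_i=\frac\pi2\big((\Delta_i/k-1)_+\wedge1\big)$ and $\chi=\sum_i\psi_i\sin\omega_i$. Then

$$\Big\|\sum f_i\sin\omega_i\Big\|_*^2+\Big\|\sum f_i\cos\omega_i\Big\|_*^2=\|f\|_*^2-\sum_{i,j}\big(1-\cos(\omega_i-\omega_j)\big)\langle f_i,f_j\rangle_* .$$

By Lemma 3.2(i), (3.5) and $q^H\log^2q\lesssim q$, the last sum is $O(k^{-2}\|f\|_*^2)$. Therefore

$$\|(\chi F)'\|\le(1+o(1))\|f\|_*. \tag{4.4}$$

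Also, if $g$ is supported in cells of depth at least $k-O(1)$, then (4.3) and Lemma 3.2 give

$$\Big|\,\|g\|^2-\sum_l\|g1_{U_l}\|^2\Big|\lesssim e^{-\alpha k}\|g\|^2. \tag{4.5}$$

*Step 3: comparison of covariances.* Let $\Theta^*$ be the process on $U^*=\bigcup U_l$ made of independent models. Apply Steps 1 and 2 to each model on its own zone, and combine the resulting cutoffs into a function $\chi^*$.

By (A), a function with compact support inside a zone has the same norm for $\Theta$ as for the model. So (4.4) and (4.5) show that multiplication by $\chi$ maps the RKHS of $\Theta$ into that of $\Theta^*$ with norm at most $\gamma=1+o(1)$. Multiplication by $\chi^*$ does the same in the other direction.

The standard deviation of a linear functional is its norm on the RKHS. Hence, in the order of positive definite kernels,

$$\mathrm{Cov}(\chi\Theta)\preceq\gamma^2\,\mathrm{Cov}\,\Theta^*,\qquad\mathrm{Cov}(\chi^*\Theta^*)\preceq\gamma^2\,\mathrm{Cov}\,\Theta. \tag{4.6}$$

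By the second inequality, $\Theta$ has the law of $\gamma^{-1}\chi^*\Theta^*+\Psi$, where $\Psi$ is centered Gaussian and independent of $\Theta^*$. By the first, $\mathrm{Cov}\,\Psi\preceq(1-\gamma^{-4})\mathrm{Cov}\,\Theta$ on the set $\{\chi=\chi^*=1\}$. This set contains all but $O(mk)+o(N)=o(N)$ of the cells meeting $U$.

Expected suprema are monotone in the order $\preceq$, by Jensen's inequality. So in (4.1) we may take $\sigma_i=o(1)$ uniformly on those cells, and $\sigma_i=O(1)$ on the others. Letting $Q\to\infty$ slowly, we obtain $g$ with $|g|_U^2=o(N)$ and

$$\mathbb P(\Theta\le g\text{ on }U)\ge\mathbb P(\Theta^*\le0\text{ on }U^*)\,e^{-o(N)} .$$

Lemma 4.1 gives $\mathcal C(\Theta,U)\le\mathcal C(\Theta^*,U^*)+o(N)$. For the reverse inequality, exchange the roles of $\Theta$ and $\Theta^*$ in (4.6), apply Lemma 4.1 to each model, and sum the errors by Cauchy–Schwarz. By independence, $\mathcal C(\Theta^*,U^*)$ is the sum of the costs. □

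**Lemma 4.3.** *The limits $\kappa=\lim_{t\to\infty} c_R(t)/t$ and $\tilde\kappa=\lim_{t\to\infty} c_Z(t)/t$ exist in $(0,\infty)$, and Proposition 2.1 holds with these constants.*

*Proof.* Let $c$ be $c_R$ or $c_Z$. It is nondecreasing, and $c(t)=O(t)$ as $t\to\infty$ by Lemma 4.1. Split a zone into $m$ zones of logarithmic length $t$. Lemma 4.2 applies along any sequence of pairs $(m,t)$ with $t\to\infty$, so

$$\sup_{m\ge1}\Big|\frac{c(mt)}{mt}-\frac{c(t)}t\Big|\to0 .$$

By monotonicity, the upper and lower limits of $c(x)/x$ are both within $o(1)$ of $c(t)/t$. Hence they coincide.

The variables $2^{-jH}\Theta(2^j)$ have a common nondegenerate law, and by (4.2) their covariance matrix has bounded operator norm. The sum of the positive parts of $m$ of them is thus an $O(\sqrt m)$-Lipschitz function of a standard Gaussian vector, with mean proportional to $m$. By Gaussian concentration, the probability that it vanishes is exponentially small in $m$. So the limit is positive.

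For the upper bounds in Proposition 2.1, restrict to $1\le|x|<t$ and use Lemma 4.1 with $g=1$, for which $|g|_U=O(1)$. For the lower bounds, require $\Theta\le0$ for $1/\log t\le|x|\le t$. The probability that $\Theta$ exceeds $1$ closer to the origin is at most $2\exp(-c\log^{2H}t)$, which is negligible. □

### 4.2 Proofs of Theorems 2.2 and 2.3

Theorem 2.2 is Proposition 3.3(a) divided by $T$. We turn to Theorem 2.3. Statements about the data below hold with probability tending to one.

Write $F=\int_0^\cdot\theta=\hat\Theta+\Theta$. Put $\rho=\alpha/(16s)$ and $K=\{V\le8\rho\log T\}$, which is an interval inside $[a,b]$. We have $\int_KL^{-1}\lesssim T^{8\rho-1}$. So Cauchy–Schwarz with Proposition 3.3(a), and (3.7), give

$$\sup_K|\hat\Theta+V/2|=O_P(T^{-4\rho}),\qquad\mathbb E\sup_K|\Theta|\lesssim T^{-4\rho}. \tag{4.7}$$

Let $1\le u=o(\lambda)$. By Proposition 3.3(b) and (c), $\hat\Theta\le-3\rho\log T$ on $\{d\le u\}\setminus K$. Consider the event

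$$G_u=\Big\{\sup_K|\Theta|\le T^{-\rho},\ \ \sup_{d\le u}|\Theta|\le\rho\log T\Big\}.$$

By (3.8), (4.7) and Gaussian concentration,

$$\Pi(G_u^c\mid X^T)\lesssim\exp\big(-c(\lambda/u)^{2H}\big). \tag{4.8}$$

On $G_u$, the following holds with $J=\{d\le u\}$:

$$\sup_K|F+V/2|\le2T^{-\rho},\qquad F\le-\rho\log T\ \text{ on }J\setminus K. \tag{4.9}$$

Suppose (4.9) holds for an interval $J\supset K$ whose length is at most a power of $\log T$. Then $e^{2F}1_J\to e^{-V}$ in $L^1((1+|x|)dx)$, uniformly in such $F$. In particular $\mu_\theta^J\to\mu_0$ in total variation, and $\int|x|\,d\mu_\theta^J$ stays bounded.

*Part (i).* Take $u=D+\sqrt\lambda$. By Lemma 3.1, $K\subset J_D\subset\{d\le u\}$. The claim follows from (4.8) and (4.9).

*Part (ii).* Suppose first that $D$ is at most a power of $\log T$. Put $N=\log(D/\lambda)$ and $u=\lambda/N$. Then $N\to\infty$ and $N=O(\log\lambda)$. Let $\mathcal E$ be the sum of the two main terms in (2.2), so that $\mathcal E\asymp N$. By (4.8), the posterior probability of $G_u^c$ is $O(e^{-cN^2})$, which is negligible. Define

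$$U=\{u\le d\le2D\}\cap\mathcal W,\qquad U'=\{\lambda\le d\le D\}\cap\mathcal W .$$

Both sets meet $O(N)$ cells, all of them remote. Each contains two one-sided zones with inner radius $u$, respectively $\lambda$, and outer radius $\ell\wedge D$. Each also contains the two-sided zone with radii $3(\ell+\lambda)$ and $D$. Empty zones are omitted. Only $O(1)$ cells are left over, so Lemmas 4.2 and 4.3 give

$$\mathcal C(\Theta,U)=\mathcal E+o(N),\qquad\mathcal C(\Theta,U')=\mathcal E+o(N). \tag{4.10}$$

Integrating the bounds in Proposition 3.3(b)–(d) and using Young's inequality, we also have

$$\big|\,|\hat\Theta|+\log T\,\big|_{\{d\ge\lambda\}\cap\mathcal W}=O_P(1). \tag{4.11}$$

*Lower bound.* Put $g=(\hat\Theta+\rho\log T)_+$. For $0<d\le\lambda$ we have, uniformly,

$$\hat\Theta=-\big(\tfrac12+o_P(1)\big)\log T+O_P(\lambda^\alpha)\,d .$$

So in this region $g$ is $O_P(\lambda^H)$, and it vanishes where $d\le\lambda/Q$, for some $Q=O_P(1)$. With (4.11) this gives $|g|_U=O_P(1)$.

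If $G_u$ holds and $\Theta\le-g$ on $U$, then (4.9) holds with $J=J_D$. By Lemma 4.1 and (4.10),

$$\pi_T(D)\ge\Pi\big((4.9)\text{ holds with }J=J_D\mid X^T\big)\ge e^{-\mathcal E-o_P(N)}. \tag{4.12}$$

*Upper bound.* Since $\mu_0([a,b])\to1$, the event defining $\pi_T(D)$ is contained in

$$\mathcal A_D=\big\{\theta:\mu_\theta^{J_D}([a,b])\ge(1-\varepsilon)/2\big\}.$$

We have $U'\subset J_D$. So on $\mathcal A_D\cap G_u$,

$$\int_{U'}e^{2F}\lesssim\int_a^be^{2F}\lesssim1 .$$

By (3.7), Proposition 3.3(d) and Markov's inequality, $\int_{U'}\theta^2\le T$ outside a set of posterior probability $O_P(D^{2\alpha+1}/T)$, which is negligible. When this bound holds, $F$ varies by at most $1$ on subintervals of $U'$ of length $1/T$. Hence $e^{2F}\lesssim T$ on $U'$, and so $\Theta\le\log T-\hat\Theta$ on $U'$. Lemma 4.1, (4.10) and (4.11) now give

$$\pi_T(D)\le\Pi(\mathcal A_D\mid X^T)\le e^{-\mathcal E+o_P(N)}. \tag{4.13}$$

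This proves (2.2). For general $D$ with $D/\lambda\to\infty$, note that $\mathcal A_D$ decreases in $D$, and apply (4.13) with $D\wedge\log T$ in place of $D$. □

### 4.3 Proof of Corollary 2.4

By Theorem 2.3(ii) it suffices to show that $M_T/\log T\to\infty$. Suppose instead that $M_T\le C\log T$ along a sequence. Take a smooth drift with $\theta_0(x)=-c\,\mathrm{sign}(x)$ for $|x|\ge1$, where $0<2cC<\gamma\wedge1$.

The interval $(C\log T,\,C\log T+1)$ lies in $[a,b]$ and outside $\mathcal W$. By Lemma 3.1, which does not involve $M$, we have $L\gtrsim T^{1-2cC}$ on this interval. Every draw from the prior vanishes there, so it satisfies $h_T^2(\theta,\theta_0)\gtrsim T^{-\gamma}$. This contradicts contraction at the rate $T^{-\gamma}$. □

### 4.4 Proof of Theorem 2.5

Condition (4.9) with $J=\mathcal W$ implies $\theta\in\mathcal B$. By (3.1), $K$ contains $[-c\lambda,c\lambda]$. So for $\theta\in\mathcal B$, Markov's inequality gives

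$$\mu_\theta(K^c)\lesssim\lambda^{-1}\log\log T\to0. \tag{4.14}$$

In particular $\mathcal B\subset\mathcal A_M$. The last assertion of the theorem now follows from (4.12) and (4.13). It implies that $\Pi(\mathcal B)>0$ and that $\Pi(\mathcal B\mid X^T)\ge\log^{-C}T$ with probability tending to one.

The new posterior is $\Pi(\cdot\cap\mathcal B\mid X^T)/\Pi(\mathcal B\mid X^T)$. Events of probability $O(e^{-T^c})$ under the Gaussian posterior therefore remain negligible.

By (4.7), one such event is $\{\sup_K|\Theta|>T^{-\rho}\}$. Outside it, $\mu_\theta^K\to\mu_0$ uniformly in total variation. Together with (4.14), this proves the statement about the invariant law.

Finally, $\int f^2L\le\|f\|_*^2$. So by Gaussian concentration, $(\int Y^2L)^{1/2}$ exceeds its posterior mean by $T^{1/(4s)}$ with probability at most $\exp(-T^{1/(2s)}/2)$. Outside this event, Proposition 3.3(a) bounds $h_T(\theta,\theta_0)$ by a function of the data of order $O_P(T^{1/(4s)-1/2})=O_P(T^{-\alpha/(1+2\alpha)})$. □

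## References

Adams, Z. P. and Mukherjee, S. (2024). Meta-posterior consistency for the Bayesian inference of metastable system. arXiv:2408.01868.

Aurzada, F. and Dereich, S. (2013). Universality of the asymptotics of the one-sided exit problem for integrated processes. *Ann. Inst. H. Poincaré Probab. Statist.* **49**(1), 236–251.

Combes, J. M. and Thomas, L. (1973). Asymptotic behaviour of eigenfunctions for multiparticle Schrödinger operators. *Comm. Math. Phys.* **34**, 251–270.

Cycon, H. L., Froese, R. G., Kirsch, W. and Simon, B. (1987). *Schrödinger operators*. Springer-Verlag, Berlin.

Feldheim, N., Feldheim, O. and Mukherjee, S. (2021). Persistence and ball exponents for Gaussian stationary processes. arXiv:2112.04820.

Giordano, M. and Ray, K. (2022). Nonparametric Bayesian inference for reversible multidimensional diffusions. *Ann. Statist.* **50**(5), 2872–2898.

Goldman, M. (1971). On the first passage of the integrated Wiener process. *Ann. Math. Statist.* **42**(6), 2150–2155.

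Gugushvili, S. and Spreij, P. (2012). Non-parametric Bayesian drift estimation for stochastic differential equations. arXiv:1206.4981.

Kutoyants, Y. A. (2004). *Statistical inference for ergodic diffusion processes*. Springer-Verlag, London.

Molchan, G. (2017). The inviscid Burgers equation with fractional Brownian initial data: the dimension of regular Lagrangian points. *J. Stat. Phys.* **167**(6), 1546–1554.

Nickl, R. and Ray, K. (2020). Nonparametric statistical inference for drift vector fields of multi-dimensional diffusions. *Ann. Statist.* **48**(3), 1383–1408.

Panzar, L. and Van Zanten, J. H. (2009). Nonparametric Bayesian inference for ergodic diffusions. *J. Statist. Plann. Inference* **139**(12), 4193–4199.

Perrin, E., Harba, R., Berzin-Joseph, C., Iribarren, I. and Bonami, A. (2001). $n$th-order fractional Brownian motion and fractional Gaussian noises. *IEEE Trans. Signal Process.* **49**(5), 1049–1059.

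Pokern, Y., Stuart, A. M. and Van Zanten, J. H. (2013). Posterior consistency via precision operators for Bayesian nonparametric drift estimation in SDEs. *Stochastic Process. Appl.* **123**(2), 603–628.

Revuz, D. and Yor, M. (1999). *Continuous martingales and Brownian motion*, 3rd ed. Springer-Verlag, Berlin.

Royen, T. (2014). A simple proof of the Gaussian correlation conjecture extended to some multivariate gamma distributions. *Far East J. Theor. Stat.* **48**(2), 139–145.

Sinai, Ya. G. (1992). Distribution of some functionals of the integral of a random walk. *Theoret. Math. Phys.* **90**, 219–241.

Van der Meulen, F. H. and Van Zanten, J. H. (2013). Consistent nonparametric Bayesian inference for discretely observed scalar diffusions. *Bernoulli* **19**(1), 44–63.

Van der Vaart, A. W. and Van Zanten, J. H. (2008). Reproducing kernel Hilbert spaces of Gaussian priors. *IMS Collections* **3**, 200–222.

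Van Waaij, J. and Van Zanten, J. H. (2016). Gaussian process methods for one-dimensional diffusions: optimal rates and adaptation. *Electron. J. Stat.* **10**, 628–645.

Van Zanten, J. H. (2003). On uniform laws of large numbers for ergodic diffusions and consistency of estimators. *Stat. Inference Stoch. Process.* **6**(2), 199–213.
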